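# Finite-Time Lower Bounds for Neural Q-Learning and Its Bias-Corrected Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Gu (2020) proved that Q-learning with a wide deep ReLU network reaches mean squared error $\tilde O(1/\sqrt T)$ after $T$ steps of a Markovian trajectory. We show that correcting the bias of the temporal difference target cannot improve this rate, even on three-state problems whose statistical rate is $1/T$. Our lower bound covers Double Q-learning, Maxmin Q-learning, softmax targets and every other Lipschitz function of an ensemble's next-state values, under any bounded step-size schedule and any iterate averaging. For nonincreasing step sizes, it persists when the target may use the last $\sqrt T$ iterates. For the projected algorithm of Xu and Gu, we prove a bound $\Omega(1/\sqrt T)$ with no logarithmic loss, even when the step sizes adapt to the data and the iterates are averaged in hindsight. Both results hold at every depth.

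## 1 Introduction

Q-learning moves the value of an action toward a target that contains a maximum of estimated values. The maximum turns noise into bias (Thrun and Schwartz, 1993), and many methods change the target to reduce that bias. Examples include Double Q-learning (van Hasselt, 2010), averaged targets (Anschel et al., 2017), soft maxima (Asadi and Littman, 2017) and Maxmin Q-learning (Lan et al., 2020).

Xu and Gu (2020) established the rate $\tilde O(1/\sqrt T)$ for deep ReLU networks and Markovian data. Their bound does not depend on the smallest eigenvalue of the feature covariance. This matters for networks, because nearby inputs make that eigenvalue arbitrarily small. For least squares and policy evaluation in fixed dimension, the rate $1/T$ is attainable without any eigenvalue condition. One may therefore hope that a better target, schedule or average achieves the same for Q-learning, at least on problems with few states.

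In this paper, we rule out such an improvement for a broad class of algorithms. We make two contributions.

- We consider ensembles whose targets are computed from their last $W$ iterates. On a three-state problem, every such algorithm has error $\tilde\Omega(1/\sqrt{WT})$. If its step sizes are nonincreasing, the error is $\tilde\Omega(\min\{1/\sqrt T,1/W\})$.
- In the setting of Xu and Gu, with projection and deterministic rewards, we construct a four-state problem on which every convex combination of the iterates has error $\Omega(1/\sqrt T)$. The step sizes may depend on the past data and on the problem itself.

Table 1 places these results among earlier ones.

**Table 1.** Related bounds on TD learning and Q-learning.

| | Algorithm | Approximation | Result |
|---|---|---|---|
| Xu and Gu (2020) | Q-learning | deep ReLU | $\tilde O(1/\sqrt T)$ |
| Ke et al. (2024) | TD, Q-learning | deep, smooth | $\tilde O(1/T)$ with an eigenvalue condition |
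| Kobeissi and Berthier (2026) | TD | linear | $O(1/T)$ without one |
| Li et al. (2024) | Q-learning | tabular | suboptimal in the horizon |
| Zhang et al. (2024) | Q-learning, constant step $\eta$ | tabular | asymptotic bias of order $\sqrt\eta$ |
| Theorem 5.1 | general targets, $W=1$ | deep ReLU | $\tilde\Omega(1/\sqrt T)$ |
| Theorem 5.3 | Q-learning, adaptive steps | deep ReLU | $\Omega(1/\sqrt T)$ |

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1=(1,1)^\top$, and $w_+=\max\{w,0\}$. Positive constants $c,C$ may change between lines and depend only on the parameters fixed at the start of each theorem. A tilde on $O$ or $\Omega$ hides logarithms.

## 2 Related Work

**Upper bounds.** Bhandari et al. (2018) obtained the eigenvalue-free rate $1/\sqrt T$ for linear TD learning. Cai et al. (2019) and Xu and Gu (2020) extended it to neural Q-learning. Ke et al. (2024) obtained $\tilde O(1/T)$ when the nonzero eigenvalues of the feature covariance are bounded below. Eigenvalue-free $1/T$ rates are due to Bach and Moulines (2013) for least squares and to Kobeissi and Berthier (2026) for linear TD learning with independent samples.

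**Maximization bias.** The closest negative results are those of Li et al. (2024), who showed that overestimation costs tabular Q-learning a factor of the horizon, and Zhang et al. (2024), who identified the $\sqrt\eta$ bias of nonsmooth stochastic approximation. Wang (2026) related a maximization transient to the inverse action gap. Our bounds show that function approximation turns this effect into a loss of a power of $T$, and that changing the target does not remove it. Our first construction is modeled on Example 6.7 of Sutton and Barto (2018).

**Nonsmooth functionals.** The impossibility of unbiased estimation at a kink is well known (Hirano and Porter, 2012). We use a finite-difference form of the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). Here that method is applied to the samples that the network still remembers, which are far fewer than $T$.

## 3 Preliminaries

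Consider a Markov decision process (MDP) with discount $\gamma$, optimal action-value function $Q^*$ and features $\phi(s,a)$. The data are one trajectory $(s_t,a_t,r_t)_{t\ge0}$ of the uniform policy, with stationary distribution $\mu$. The error of an estimate $Q$ is
$$\mathcal E(Q)=\mathbb E_{(s,a)\sim\mu}\big[(Q(s,a)-Q^*(s,a))^2\big].$$

All our MDPs have $\gamma=1/2$, at most three actions, rewards in $[-1,1]$ and $\|\phi\|\le1$. They satisfy both assumptions of Xu and Gu. First, their chains are irreducible, aperiodic and independent of $T$, so they mix at a fixed geometric rate. Second, the feature covariance $\Sigma^*$ under any greedy policy is at most three times the covariance $\Sigma_\pi$ under the uniform policy. Hence $\Sigma_\pi-\alpha\gamma^2\Sigma^*$ is positive definite on the span of the tangent features for $\alpha=5/4$, which is the form in which their proof uses it.

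The network has depth $L\ge2$ and width $m$:
$$f(\theta;x)=\sqrt m\,\mathbf W_L\sigma(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1x)),\qquad\sigma(z)=z_+.$$
The entries of $\theta_0$ are independent $N(0,1/m)$ variables. Put $U=\sqrt m(\theta-\theta_0)$ and $\psi(x)=m^{-1/2}\nabla_\theta f(\theta_0;x)$, with layer blocks $U_l$ and $\psi_l(x)$. Define
$$\hat f(\theta;x)=f(\theta_0;x)+\langle\psi(x),U\rangle,\qquad\Theta=\{\theta:\max_l\|U_l\|\le R\},\qquad\mathcal F=\{\hat f(\theta;\cdot):\theta\in\Theta\}.$$
Xu and Gu take $R=C_0L^{-9/4}$. We use two known facts about wide networks.

**Lemma 3.1.** *Fix $L$, $R$ and nonzero inputs $x,x'$ at angle $\vartheta_0$. Define $\cos\vartheta_{j+1}=(\sin\vartheta_j+(\pi-\vartheta_j)\cos\vartheta_j)/\pi$. As $m\to\infty$, the following limits hold in probability.*

*(a) (Arora et al., 2019, Theorem 3.1 and its proof.) For every layer $l$,*
$$\langle\psi_l(x),\psi_l(x')\rangle\to\mathcal K_l(x,x'):=2^{1-L}\|x\|\|x'\|\cos\vartheta_{l-1}\prod_{j=l-1}^{L-2}\Big(1-\frac{\vartheta_j}{\pi}\Big).$$

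*(b) (Allen-Zhu et al., 2019; see Lemmas 6.4 and A.2 of Xu and Gu, 2020.) Uniformly over $\theta\in\Theta$, both $f(\theta;x)-\hat f(\theta;x)$ and $\|m^{-1/2}\nabla_\theta f(\theta;x)-\psi(x)\|$ tend to zero.*

The tangent kernel is $\mathcal K=\sum_l\mathcal K_l$, and $\mathcal K(x,x)\le\|x\|^2$. The network and its gradient are positively homogeneous in $x$, so both vanish at $x=0$. Finally,
$$f(\theta_0;x)=\langle\psi_L(x),\sqrt m\,\mathbf W_L^{(0)}\rangle,\tag{3.1}$$
where $\sqrt m\,\mathbf W_L^{(0)}$ is standard Gaussian and independent of $\psi_L$. The initial values therefore converge in law to a centered Gaussian process with covariance $\mathcal K_L$.

## 4 Neural Q-Learning and Its Variants

### 4.1 Projected Neural Q-Learning

Write $x_t=\phi(s_t,a_t)$. The algorithm of Xu and Gu is
$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\frac{\eta_t}{m}\Delta_t\nabla_\theta f(\theta_t;x_t)\Big),\qquad\Delta_t=f(\theta_t;x_t)-r_t-\gamma Y_t,\tag{4.1}$$
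with $Y_t=\max_bf(\theta_t;\phi(s_{t+1},b))$. Their proof takes $\eta_t\asymp1/\sqrt T$ and gives error $\tilde O(T^{-1/2}+m^{-1/6})$ when $Q^*\in\mathcal F$. We allow any $\eta_t\in[0,\bar\eta]$, where $\bar\eta\ge1$ is an arbitrary constant.

### 4.2 General Targets

**Definition 4.1.** An *$(N,W,K)$-algorithm* maintains $N$ independently initialized networks. At time $t$, it draws an index $i_t$ uniformly and updates that network by (4.1) without projection, using
$$Y_t=F_{t,i_t}(Z_t)+G_{t,i_t}(Z_t').$$

- $Z_t$ lists the values $f(\theta_u^j;\phi(s_{t+1},b))$ for all networks $j$, actions $b$ and times $u\ge0$ with $t-W<u\le t$.
- $Z_t'$ lists the current values of all $N$ networks at the action that is greedy for network $i_t$ in $s_{t+1}$.
- Each $F_{t,i}$ and $G_{t,i}$ is $K$-Lipschitz in the maximum norm and has absolute value at most $K$ at zero.

The output $\widehat Q$ is a convex combination of the functions $f(\theta_u^j;\phi(\cdot,\cdot))$, $u\le T$. The step sizes, target functions and output weights are deterministic. They may depend on $T$, but not on $m$.

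Taking $G=0$ gives Q-learning, Maxmin Q-learning, and softmax or mellowmax targets with any temperature schedule. It also gives target networks and averaged targets that use iterates less than $W$ steps old. Taking $F=0$ gives Double Q-learning and its versions that evaluate the greedy action by an ensemble mean or minimum. Time-varying mixtures of these rules are included, as are bounded additive corrections.

## 5 Lower Bounds for Neural Q-Learning

Our first theorem applies to the whole class.

**Theorem 5.1.** *Fix $L,N,K,\bar\eta$. Let $T$ be sufficiently large and $1\le W\le T$. For every $(N,W,K)$-algorithm, there is an MDP with three states and two actions such that $Q^*$ has norm at most $2$ in the reproducing kernel Hilbert space of $\mathcal K$ and*
$$\liminf_{m\to\infty}\mathbb E\,\mathcal E(\widehat Q)\ge\frac{c}{\log^{13}T}\cdot\begin{cases}1/\sqrt{WT}&\text{for arbitrary step sizes},\\[2pt]\min\{1/\sqrt T,\,1/W\}&\text{for nonincreasing step sizes.}\end{cases}$$

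**Remark 5.2.** The hard MDPs share their transitions and features. Their only noisily observed parameter is one mean reward, so a plug-in estimate has error $O(1/T)$. The obstruction therefore lies in the algorithm.

Informally, a direction with eigenvalue $\lambda$ can carry error $\lambda$, and learning it requires a typical step of at least $1/(\lambda T)$. With such steps, the well-conditioned directions remember only about $\lambda T$ samples. From that many samples, a maximum of two means cannot be estimated with squared bias much below $1/(\lambda T)$. The slow direction averages its targets and inherits this bias. The two errors balance at $\lambda=1/\sqrt T$.

Theorem 5.1 uses a random reward and a feature of small norm. The next theorem uses neither. It also allows projection and adaptive step sizes.

**Theorem 5.3.** *Fix $L,R,\bar\eta$. For every sufficiently large $T$, there is an MDP with four states, three actions and deterministic rewards, whose nonzero features have norm at least $c$, with the following property. As $m\to\infty$, with probability at least $\mathbb P(\chi_3^2\le R^2/2500)-o(1)$ over $\theta_0$:*

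*(i) $Q^*\in\mathcal F$.*

*(ii) Run projected neural Q-learning with any rule that chooses $\eta_t\in[0,\bar\eta]$ from $(\theta_0,s_0,a_0,\dots,s_t)$. With probability at least $1-T^2e^{-cT^{1/4}}$, every convex combination $\widehat Q$ of $f(\theta_0;\cdot),\dots,f(\theta_T;\cdot)$ satisfies*
$$\mathcal E(\widehat Q)\ge c/\sqrt T.$$

**Remark 5.4.** The probability over $\theta_0$ is a positive constant and tends to one with $R$. For fixed $R$ it cannot tend to one, because (i) confines a Gaussian initial value to a bounded interval. The failure probability in the bound of Xu and Gu can be made arbitrarily small. Theorem 5.3 thus shows that their rate is sharp up to logarithms, even after tuning and averaging.

## 6 Proof of the Main Results

The supporting lemmas are proved in Appendix A. Notation is local to each subsection.

### 6.1 Proof of Theorem 5.1

**The instances.** Let $n=\lceil\sqrt{WT}\rceil$ for the first bound and $n=\max\{W,\lceil\sqrt T\rceil\}$ for the second. In both cases $n\ge W$. Put
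$$\ell=\log T,\qquad J=\lceil\ell\rceil,\qquad\epsilon=\frac1{30\sqrt{Jn}},\qquad\lambda=\frac1{n\ell^{12}}.$$
The following MDP has actions $a=\pm1$ and parameters $(g,q)$. Alternative next states are equally likely.

| State | Feature | Reward | Next state | $Q^*$ |
|---|---|---|---|---|
| $\mathsf O$ | $0$ | $-\gamma q/2$ | $\mathsf O$ or $\mathsf X$ | $0$ |
| $\mathsf X$ | $x=(\varrho,0)$ | $q-\gamma\lvert g\rvert$ | $\mathsf D$ | $q$ |
| $\mathsf D$ | $y_a=(0,a/\sqrt{\bar\eta})$ | $a\xi$ | $\mathsf O$ | $ag$ |

At each visit to $\mathsf D$, the variable $\xi$ is drawn independently from the density $(1+3g\xi)/2$ on $[-1,1]$, which has mean $g$. We use $2J+2$ instances: $(g,q)=(j\epsilon,0)$ for integers $|j|\le J$, and $(g,q)=(0,\sqrt\lambda)$. State $\mathsf X$ has stationary probability $1/4$.

The kernel $\mathcal K_1$ vanishes on orthogonal and antipodal pairs. Hence $\mathcal K$ is positive definite on $\{x,y_1,y_{-1}\}$. Let $M=(\mathcal K(y_a,y_b))_{a,b}$, and define constants $k,k'$ by $M\mathbf 1=k\mathbf 1$ and $\mathcal K(x,y_a)=\varrho k'$. Choose $\varrho\asymp\sqrt\lambda$ so that the Schur complement $\mathcal K(x,x)-2\varrho^2k'^2/k$ equals $\lambda$. The squared kernel norm of $Q^*$ is then $q^2/\lambda+O(g^2)\le4$.

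**The limiting recursion.** For each network, track
$$p=(f(y_1),f(y_{-1}))^\top,\qquad v=f(x)-(\varrho k'/k)\mathbf 1^\top p.$$
Let $\mathbf e_a$ be the coordinate vector of action $a$. Nothing changes at $\mathsf O$. As $m\to\infty$, the other updates of network $i_t$ become
$$\begin{aligned}\text{at }\mathsf D:&\quad p\leftarrow p-\eta_tM\mathbf e_{a_t}(\mathbf e_{a_t}^\top p-a_t\xi_t-b_t),\qquad v\leftarrow v,\\ \text{at }\mathsf X:&\quad p\leftarrow p-\eta_t\varrho k'\Delta_t\mathbf 1,\qquad v\leftarrow v-\eta_t\lambda\Delta_t.\end{aligned}\tag{6.1}$$
Here $b_t=\gamma(F_{t,i_t}(0)+G_{t,i_t}(0))$, and at $\mathsf X$ we have $\Delta_t=v+(\varrho k'/k)\mathbf 1^\top p-q+\gamma|g|-\gamma Y_t$.

For fixed $T$, convergence in law follows by induction on $t$. The displacement norms are tight, so Lemma 3.1 applies. The recursion is continuous except at ties in $\mathsf D$. These have probability zero: the difference of the two entries of $p$ initially has a density, and it changes only at steps that add fresh continuous noise. By Fatou's lemma, it suffices to bound the error of (6.1).

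**Forgetting old samples.** Condition on $\mathcal H=(s_t,i_t)_{t\le T}$. Its law is the same in all instances, and it is independent of the actions, the variables $\xi_t$ and the initial values. Expectations below are conditional on $\mathcal H$.

Call $\sum_{t\in I}\eta_t$ the *mass* of a set $I$ of times, and let $A$ be a large constant. For each time $u$, let $\tau(u)$ be the largest $s$ such that $[s,u)$ has mass at least $A\ell$. If there is none, put $\tau(u)=0$ and call $u$ *initial*. In both cases, $[\tau(u),u)$ has mass at most $C\ell$.

For a given network, let $\Phi(u,s)$ be the product of the matrices $I-\eta_tM\mathbf e_{a_t}\mathbf e_{a_t}^\top$ over its $\mathsf D$-steps in $[s,u)$, with later steps on the left. With sums over its steps in $[\tau(u),u)$,
$$p_u=\Phi(u,\tau(u))p_{\tau(u)}+\sum_{\mathsf D\text{-steps}}\eta_t\Phi(u,t+1)M\mathbf e_{a_t}(a_t\xi_t+b_t)-\varrho k'\sum_{\mathsf X\text{-steps}}\eta_t\Delta_t\Phi(u,t+1)\mathbf 1.\tag{6.2}$$
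Define $\tilde p_u$ by deleting the last sum, and also the first term unless $u$ is initial. At an $\mathsf X$-step, let $\tilde Y_t$ be the target computed from the $\tilde p$'s. Put $h_t(g)=\mathbb E\tilde Y_t$. These quantities do not depend on $q$.

The first lemma shows that the deleted terms barely affect the target, despite the discontinuity of greedy selection.

**Lemma 6.1.** *The variables $\tilde p_u$ and $\tilde Y_t$ have $L^2$ norm at most $C\ell$. For a set of $\mathcal H$ of probability at least $1/2$, the following holds in every instance. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le T^{-10}$ on which $\|p_u-\tilde p_u\|\le C\varrho\ell^2$ for all networks and times. Moreover, at every $\mathsf X$-step,*
$$\mathbb E\big[|Y_t-\tilde Y_t|\,1_{\mathcal G}\big]\le C\varrho\ell^4.$$

The second lemma shows that a target based on few samples is very smooth in $g$.

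**Lemma 6.2.** *Let $|g|\le1/6$.*

*(a) Both $h_t(g)$ and $\mathbb E\tilde p_u$ differ from their values at $g=0$ by at most $C\ell|g|$.*

*(b) If $\tilde Y_t$ involves at most $2n$ of the variables $\xi_s$, then $|h_t^{(2J)}(g)|\le C\ell(144Jn)^J$.*

*Proof of Theorem 5.1.* Fix $\mathcal H$ as in Lemma 6.1. Call a time $u$ *quiet* if $u-\tau(u)>n$. In that case $[u-n,u)$ has mass less than $A\ell$. Call a step $t$ *exceptional* if $(t-W,t]$ contains a quiet time. Lemma 6.2(b) applies to every other $\mathsf X$-step.

The exceptional steps have total mass at most $Cn\ell$. For nonincreasing step sizes, each has $\eta_t<A\ell/n$, and $T\le n^2$. For arbitrary step sizes, divide time into blocks of length $n$. If $u$ is the last quiet time in a block, all exceptional steps caused by that block lie in $[u-n,u+W)$. This interval has mass at most $A\ell+\bar\eta W$. Summing over blocks gives $C\ell WT/n\le Cn\ell$.

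Unrolling the recursion for $v$ gives
$$\widehat Q(\mathsf X)=\sum_{\mathsf X\text{-steps}}\kappa_t(q-\gamma|g|+\gamma Y_t)+\mathcal R,\qquad0\le\kappa_t\le\lambda\eta_t,\qquad\kappa:=\sum_t\kappa_t\le1.$$
The remainder $\mathcal R$ is a linear combination of initial values $v_0$ and terms $(\varrho k'/k)\mathbf 1^\top p_u$, with total absolute weight at most $3$. All weights depend only on $\mathcal H$. By Lemmas 6.1 and 6.2(a), $\mathbb E[\mathcal R1_{\mathcal G}]=\bar r+o(\varrho)$ as $T\to\infty$, where $\bar r$ is the same in all instances. Consequently,
$$\mathbb E[\widehat Q(\mathsf X)1_{\mathcal G}]=\bar r+\kappa(q-\gamma|g|)+\gamma\sum_t\kappa_th_t(g)+O(\kappa\varrho\ell^4)+o(\varrho).\tag{6.3}$$

Suppose that $\mathbb E(\widehat Q(\mathsf X)-q)^2\le\lambda/16$ in every instance. The left side of (6.3) is then within $\sqrt\lambda/4+o(\varrho)$ of $q$. Comparing the instances $(0,\sqrt\lambda)$ and $(0,0)$ gives $\sqrt\lambda/2\le C\kappa\varrho\ell^4+o(\varrho)$. Hence
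$$\kappa\ge c\ell^{-4}.\tag{6.4}$$

We next separate the kink $|g|$ from the functions $h_t$. Define
$$\mathcal Dh=4^{-J}\sum_{|j|\le J}(-1)^{j+1}\binom{2J}{J+j}h(j\epsilon).$$
This is a normalized difference of order $2J$. It annihilates constants and satisfies
$$|\mathcal Dh|\le\max_j|h(j\epsilon)|,\qquad|\mathcal Dh|\le(\epsilon^2/4)^J\sup_{|g|\le J\epsilon}|h^{(2J)}(g)|.$$
The second difference of $j\mapsto|j|$ equals $2$ at zero and vanishes elsewhere. Therefore
$$\mathcal D|\cdot|=2\epsilon\,4^{-J}\binom{2J-2}{J-1}\ge\frac{c}{\ell\sqrt n}.$$

For a nonexceptional step, Lemma 6.2(b) gives $|\mathcal Dh_t|\le C\ell\,25^{-J}\le C\ell T^{-3}$. For an exceptional step, Lemma 6.2(a) gives $|\mathcal Dh_t|\le C\ell^{3/2}/\sqrt n$. The exceptional steps have total weight at most $C\lambda n\ell=C\ell^{-11}$. Applying $\mathcal D$ to (6.3) at $q=0$ yields
$$\frac{c\kappa}{\ell\sqrt n}\le C\Big(\varrho+\kappa\varrho\ell^4+\frac{\ell^{-19/2}}{\sqrt n}\Big).$$
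By (6.4) and $\varrho\asymp\ell^{-6}/\sqrt n$, this implies $c/\ell\le C/\ell^2$, which is false for large $T$.

Thus, for each such $\mathcal H$, one of the $2J+2$ instances has conditional error at least $\lambda/64$. Averaging over $\mathcal H$ and the instances shows that some instance has expected error at least $c\lambda/\ell=c/(n\ell^{13})$. ∎

### 6.2 Proof of Theorem 5.3

Multiplying all features and rewards by a constant $s>0$ has the same effect on the iterates as multiplying the step sizes by $s^2$. It also multiplies the error by $s^2$. We may therefore assume $\eta_t\le\eta_0$ for a small constant $\eta_0$, and enforce the bounds on features and rewards by a final rescaling. In this subsection, $o(1)$ refers to $m\to\infty$ and is uniform over trajectories.

**The instance.** Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. Put
$$x_\pm=\cos\epsilon\,\mathbf e_1\pm\sin\epsilon\,\mathbf e_2,\qquad y=c_0\mathbf e_3,\qquad c_0=\frac{\mathcal K(\mathbf e_1,\mathbf e_3)}{\mathcal K(\mathbf e_3,\mathbf e_3)}\in(0,1),$$
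$$\chi=\tfrac12(\psi(x_+)-\psi(x_-)),\qquad\varphi=\tfrac12(\psi(x_+)+\psi(x_-))-\psi(y).$$
By Lemma 3.1(a), up to $o(1)$,
$$\langle\chi_l,\psi_l(x_\pm)\rangle=\pm\lambda_l,\quad\langle\chi_l,\psi_l(y)\rangle=0,\quad\langle\varphi,\psi(x_\pm)\rangle=k,\quad\langle\varphi,\psi(y)\rangle=0.\tag{6.5}$$
Here $\lambda_l\ge0$, $\lambda=\sum_l\lambda_l$ and $k=(1-c_0^2)\mathcal K(\mathbf e_1,\mathbf e_1)-\lambda$. By continuity in $\epsilon$, every sufficiently small $\lambda>0$ is attainable, and then $c\le k\le1$. For a small constant $c_1$, choose
$$g=T^{-1/4},\qquad\lambda=c_1^2g^2,\qquad q=R\sqrt\lambda/10,\qquad\nu=R\sqrt{\mathcal K(y,y)}/10.$$

| State, action | Feature | Reward | Next state | $Q^*$ |
|---|---|---|---|---|
| $\mathsf A,+$ | $x_+$ | $-g-2q$ | $\mathsf A$ or $\mathsf C$ | $\nu-g-2q$ |
| $\mathsf A,-$ | $x_-$ | $-g$ | $\mathsf B$ or $\mathsf C$ | $\nu-g$ |
| $\mathsf A,0$ | $y$ | $\nu$ | $\mathsf O$ | $\nu$ |
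| $\mathsf B$, any | $y$ | $\nu$ | $\mathsf O$ | $\nu$ |
| $\mathsf C$, any | $3y$ | $3\nu$ | $\mathsf O$ | $3\nu$ |
| $\mathsf O$, any | $0$ | $-\nu/2$ | $\mathsf A$ | $0$ |

Alternative next states are again equally likely. The last column solves the Bellman equation, and $\mu(\mathsf A,\pm)=1/7$.

**Lemma 6.3.** *With the probability stated in Theorem 5.3, $\hat f$ equals $Q^*$ at a displacement $U^*$ satisfying $\|U^*\|\le R/4$ and $\langle\chi,U^*\rangle\le-3q/4$.*

Work on this event. For $u=U-U^*$, put
$$e=\langle\psi(y),u\rangle,\qquad w=\langle\varphi,u\rangle,\qquad\delta=\langle\chi,u\rangle.$$
We show that $\delta$, which starts at $3q/4$ or more, never approaches zero.

Let $\kappa=3c_1\sqrt LR/k$. Then $|\delta|\le\kappa kg$ on $\Theta$. Take $c_1$ small enough that $\kappa\le1/100$. Our potential is
$$H(U)=\Psi(w)-\Lambda\|u\|^2,\qquad\Psi(w)=3w+\sqrt{w^2+g^2}+\sqrt{w^2+\eta_0},\qquad\Lambda=10/R.$$
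The function $\Psi$ is convex and $1\le\Psi'\le5$.

Let $\hat\Delta_t$ be the TD error computed from $\hat f$. Put $\varsigma_t=\pm1$ at $(\mathsf A,\pm)$ and $\varsigma_t=0$ elsewhere. Define
$$\zeta_t=-\eta_t\varsigma_t\hat\Delta_t+\kappa\big[\Psi(w_t-\eta_tk|\varsigma_t|\hat\Delta_t)-\Psi(w_t)\big]-\kappa\Lambda\big[\|u_t-\eta_t\hat\Delta_t\psi(x_t)\|^2-\|u_t\|^2\big].$$

**Lemma 6.4.** *Let $\eta_0$ be small and $T$ large. Then $|\zeta_t|\le C\eta_t$, and $\zeta_t\ge0$ when $s_t\ne\mathsf A$. When $s_t=\mathsf A$,*
$$\mathbb E[\zeta_t\mid\theta_0,s_0,a_0,\dots,s_t]\ge\kappa(\eta_t^2-Cg^3).$$
*The constants do not depend on $c_1$.*

*Proof of Theorem 5.3.* For $\omega=c\kappa$ with $c$ small, Lemma 6.4 and a second-order expansion bound the conditional expectation of $e^{-\omega\zeta_t}$ by $e^{C\omega g^3}$. Since $g^3T=T^{1/4}$, Markov's inequality and a union bound give
$$\sum_{r=s}^{t-1}\zeta_r\ge-CT^{1/4}\qquad\text{for all }s<t\le T,\tag{6.6}$$
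with probability at least $1-T^2e^{-\omega T^{1/4}}$.

Projection never decreases $H$. To see this, suppose it subtracts a vector $P$ and returns $U$. Each nonzero block $P_l$ is a positive multiple of $U_l$, and $\|U_l\|=R$. Thus $\|u\|^2$ decreases by at least $2\langle P,U-U^*\rangle\ge R\|P\|$. Meanwhile, $\Psi(w)$ changes by at most $5\|\varphi\|\|P\|\le10\|P\|$.

Let $S_t=-\sum_{r<t}\eta_r\varsigma_r\hat\Delta_r$. Lemma 3.1(b) and (6.5) now give
$$\zeta_t\le S_{t+1}-S_t+\kappa\big(H(U_{t+1})-H(U_t)\big)+o(1).$$
Since $H$ is bounded on $\Theta$, (6.6) implies
$$D_t:=\max_{s\le t}(S_s-S_t)\le CT^{1/4},$$
with $C$ independent of $c_1$.

In layer $l$, a step adds $\lambda_l(S_{t+1}-S_t)+o(1)$ to $\langle\chi_l,U_l\rangle$. Projection then multiplies this quantity by a number in $(0,1]$. Because $D_{t+1}=(D_t-S_{t+1}+S_t)_+$, induction gives $\langle\chi_l,U_{t,l}\rangle\ge-\lambda_lD_t-o(1)$. Summing over layers,
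$$\delta_t\ge\tfrac34q-C\lambda T^{1/4}-o(1)=\tfrac34q-Cc_1\sqrt\lambda-o(1)\ge\tfrac12q$$
for small $c_1$ and large $m$.

Every iterate therefore overestimates $Q^*(\mathsf A,+)-Q^*(\mathsf A,-)$ by at least $q-o(1)\ge q/2$. So does every convex combination. Its error is at least $\frac17\cdot\frac12(q/2)^2\ge c/\sqrt T$. ∎

## 7 Conclusions

We have shown that the $1/\sqrt T$ rate of neural Q-learning is necessary on problems with a constant number of states, although these problems can be solved at rate $1/T$. The barrier survives Double Q-learning and all Lipschitz corrections of the target. With nonincreasing step sizes, an algorithm in our class can improve the exponent only if its targets reach back more than $\sqrt T$ steps.

Our bounds are worst-case statements, and the hard MDP depends on $T$. They do not cover replay, momentum, preconditioning, unbounded step sizes, or Double DQN, in which an old copy of the selecting network evaluates the action. We also leave open the optimal dependence on $W$ for arbitrary schedules.

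## A Proof of Supporting Lemmas

### A.1 Proof of Lemma 6.1

**Contraction.** Since $\eta_tM_{aa}\le1$, each factor of $\Phi$ decreases $p^\top M^{-1}p$ by at least $\eta_t(\mathbf e_{a_t}^\top p)^2$. Hence $\|\Phi\|\le C$ and $\|\tilde p_u\|\le C(\ell+\|p_0\|)$, which proves the $L^2$ bounds. Averaged over $a_t$, each factor multiplies the quadratic form by at most $1-c\eta_t$.

From any state, the chain is at $\mathsf D$ four steps later with probability at least $1/8$. For a noninitial $u$, some residue class modulo $4$ in $[\tau(u),u)\cap[4,T]$ has mass at least $A\ell/8$. Apply a Chernoff bound along that class. It shows that the $\mathsf D$-steps of a given network have mass at least $cA\ell$, except with probability $T^{-cA}$, where $c$ does not depend on $A$.

For large $A$, this holds for all networks and all noninitial $u$ with probability at least $1/2$. For such $\mathcal H$, we then have $\mathbb E\|\Phi(u,\tau(u))\|^2\le T^{-20}$. Let $\mathcal G$ be the event that all these norms are at most $T^{-3}$ and that $\|p_0\|,|v_0|\le\ell$ for every network. Then $\mathbb P(\mathcal G^c)\le T^{-10}$.

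**Approximation of the values.** On $\mathcal G$, let $P$ be the largest $\|p_u\|$ over networks and times. Each $v_u$ is a convex combination of $v_0$ and terms of size at most $C(1+P)$. Hence $|\Delta_t|\le C(\ell+P)$ at $\mathsf X$-steps. Equation (6.2) gives
$$P\le C\ell+T^{-3}P+C\varrho\ell(\ell+P).$$
Since $\varrho\ell\to0$, we obtain $P\le C\ell$ and $|\Delta_t|\le C\ell$. A second use of (6.2) gives $\|p_u-\tilde p_u\|\le C\varrho\ell^2$.

It follows that $|Y_t-\tilde Y_t|\le C\varrho\ell^2$ on $\mathcal G$ unless the greedy action changes. If it changes, the difference is at most $C\ell$.

**Stability of the greedy action.** Consider network $i_t$ and let $\mathbf d=(1,-1)^\top$. For $\tau(t)\le s\le t$, define
$$\alpha_s=\mathbf d^\top\Phi(t,s)\mathbf 1,\qquad V_s=\frac1T+\sum_{s\le r<t}\beta_r^2,\qquad V=V_{\tau(t)},$$
where $\beta_r=\eta_r\mathbf d^\top\Phi(t,r+1)M\mathbf e_{a_r}$ at that network's $\mathsf D$-steps and $\beta_r=0$ otherwise. These quantities depend only on the actions. By (6.2), a change of greedy action on $\mathcal G$ requires
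$$|\mathbf d^\top\tilde p_t|\le C\ell\Big(T^{-3}+\varrho\sum_{\tau(t)\le s<t}\eta_s|\alpha_{s+1}|\Big).\tag{A.1}$$

Condition on actions for which the contraction bounds in $\mathcal G$ hold. Then $\mathbf d^\top\tilde p_t$ has variance at least $cV$. If $\sum_s|\beta_s|\ge1/2$, this follows from its coefficients $a_s\beta_s$ on $\xi_s$ and the bound $\sum_s\beta_s^2\ge1/(4T)$. Otherwise, the identity
$$\mathbf d^\top\Phi(t,\tau(t))=\mathbf d^\top-\sum_s\beta_s\mathbf e_{a_s}^\top$$
shows that this row vector has norm at least $1/2$. Then $t$ must be initial, and the nondegenerate Gaussian $p_0$ contributes a constant to the variance.

Under this conditioning, $\mathbf d^\top\tilde p_t$ is an affine function of independent log-concave variables, so it is log-concave. Its density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). By (A.1), the probability that $\mathcal G$ holds and the greedy action changes is at most
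$$C\ell\Big(T^{-2}+\varrho\sum_s\eta_s\,\mathbb E\frac{|\alpha_{s+1}|}{\sqrt V}\Big).\tag{A.2}$$

To bound this expectation, reveal the actions backward in time. We have $\alpha_t=0$ and $\alpha_s=\alpha_{s+1}-\beta_s$. At a $\mathsf D$-step, given the later actions, $\beta_s$ takes two equally likely values with mean $\eta_sk\alpha_{s+1}/2$. Moreover,
$$\frac{\alpha_s^2}{V_s}-\frac{\alpha_{s+1}^2}{V_{s+1}}\le\min\Big\{\frac{\beta_s^2-2\alpha_{s+1}\beta_s}{V_{s+1}},\ 1\Big\},$$
where the second bound is the Cauchy–Schwarz inequality.

If both possible values satisfy $\beta_s^2\le V_{s+1}$, the first bound has conditional mean at most $2\mathbb E[\beta_s^2/V_s]$. Otherwise $\mathbb E[\beta_s^2/V_s]\ge1/4$, and we use the second bound. In both cases the conditional mean is at most
$$4\mathbb E[\beta_s^2/V_s]\le4\mathbb E\log(V_s/V_{s+1}).$$
Summing, and using $V_s\le V\le C\ell$, gives $\mathbb E[\alpha_s^2/V]\le C\ell$.

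Thus (A.2) is at most $C\varrho\ell^{5/2}$. Multiplying by the largest possible change $C\ell$ completes the proof. ∎

### A.2 Proof of Lemma 6.2

(a) If $\xi$ has parameter $g$, then $\xi+\frac32g(\xi^2-1)$ is uniform on $[-1,1]$. Under this coupling, every $\tilde p_u$ changes by at most $C\ell|g|$. This proves the claim for $\tilde p_u$ and for the term $F_{t,i_t}$.

For the term $G_{t,i_t}$, first apply the coupling only to the networks other than $i_t$. This leaves the greedy action unchanged and costs at most $C\ell|g|$. The values of those networks are independent of the values of network $i_t$, because they use disjoint samples and independent initializations. Their joint law is now also invariant under exchanging the two actions. We may therefore evaluate them at action $1$ without changing the expectation.

Network $i_t$ then enters only through the maximum of its two values, which is Lipschitz. Applying the coupling to this network costs another $C\ell|g|$. By the same symmetry, the resulting expectation is the one at $g=0$.

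(b) Put $z_s=3\xi_s/(1+3g\xi_s)$. Under parameter $g$, these variables are independent and centered, with $|z_s|\le6$. For small $\iota$, a change of measure gives
$$h_t(g+\iota)=\mathbb E_g\Big[\tilde Y_t\prod_s(1+\iota z_s)\Big],$$
with at most $2n$ factors. The coefficient of $\iota^j$ in the product is a sum of at most $\binom{2n}j$ orthogonal terms. Its second moment is therefore at most $(72n)^j/j!$. The Cauchy–Schwarz inequality yields
$$|h_t^{(j)}(g)|\le C\ell\sqrt{j!}\,(72n)^{j/2}.$$
Take $j=2J$ and use $\sqrt{(2J)!}\le(2J)^J$. ∎

### A.3 Proof of Lemma 6.3

Let $U'$ be supported on the last layer and equal minus the projection of $\sqrt m\,\mathbf W_L^{(0)}$ onto the span of $\psi_L(x_+),\psi_L(x_-),\psi_L(y)$. By (3.1), it cancels the initial function at all features. Also, $\|U'\|\le R/50$ with probability at least $\mathbb P(\chi_3^2\le R^2/2500)$.

By (6.5), the Gram matrix of $\psi(y),\varphi,\chi$ tends to $\operatorname{diag}(\mathcal K(y,y),k,\lambda)$. Let $U''$ be the shortest vector whose inner products with them are $\nu$, $-g-q$ and $-q$. For large $T$ and $m$,
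$$\|U''\|^2=R^2/50+(g+q)^2/k+o(1)\le R^2/25.$$
Thus $U^*=U'+U''$ represents $Q^*$ and has norm at most $R/4$. Finally, $\langle\chi,U^*\rangle\le-q+q/5+o(1)\le-3q/4$. ∎

### A.4 Proof of Lemma 6.4

We omit the time index. All values and tangent features are bounded, so $|\zeta|\le C\eta$. At $\mathsf O$ we have $\zeta=0$. At $\mathsf B$ and $\mathsf C$ we have $\hat\Delta=\langle\psi(x_t),u\rangle$, so $\zeta\ge0$ for small $\eta_0$.

At $\mathsf A$, let
$$b=\max_a\hat f(\phi(\mathsf A,a))-\hat f(y)=\max\{0,\ w-\delta-g,\ w+\delta-g-2q\}.$$
Since $|\delta|\le g$, we have $(w-2g)_+\le b\le w_+$. Write $w-b/8=\rho w$ with $\rho\in[7/8,1]$.

Action $0$ has $\hat\Delta=e$. For action $\varsigma=\pm1$, let $\xi=-1$ if the next state is $\mathsf C$ and $\xi=1$ otherwise. Then
$$\hat\Delta=w+\varsigma\delta+\tfrac12\xi(\nu+e)-\tfrac12b\,1_{\{\varsigma=\xi=1\}}.$$
Conditional on $\varsigma\ne0$, this gives $\mathbb E\hat\Delta=\rho w$ and $\mathbb E[-\varsigma\hat\Delta]=b/8-\delta$. Averaging over all three actions,
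$$3\,\mathbb E[\hat\Delta\langle\psi(x_t),u\rangle]=e^2+2\rho w(w+e)+2\delta(\delta-b/8)\ge e^2+2\rho we+\big(2\rho-\tfrac1{128}\big)w^2\ge\tfrac13e^2.$$

Let $j=-\eta k|\varsigma|\hat\Delta$. Let $B_s\ge0$ be the expected remainder in the first-order expansion of $\sqrt{w^2+s^2}$ under the increment $j$. With $s_*=\sqrt{\eta_0}$,
$$\frac{\mathbb E\zeta}{\kappa}\ge I+B_g+B_{s_*}+c\eta e^2-C\eta^2,\qquad I=\frac{2\eta}3\Big(\frac{b/8-\delta}{\kappa}-k\rho w\Psi'(w)\Big).\tag{A.3}$$

Recall that $|\delta|/\kappa\le kg$ and $1/\kappa\ge100k$. If $w\ge4g$, then $b\ge w/2$, and the bracket in $I$ is at least $k(100w/16-g-5w)\ge kw$. If $w\le-4g$, then $b=0$, and the bracket is at least $k(|w|-g)$. If $|w|<4g$, it is at least $-21g$. Hence
$$I\ge k\eta|w|/2\quad\text{if }|w|\ge4g,\qquad I\ge-14\eta g\quad\text{otherwise}.\tag{A.4}$$

If $|e|>\nu/2$, the right side of (A.3) is at least $c\eta-14\eta g-C\eta^2\ge\eta^2$, as required.

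Suppose instead that $|e|\le\nu/2$. The two possible TD errors of action $-$ differ by at least $\nu/2$. Thus $|j|\ge\eta k\nu/4$ with probability at least $1/6$. The second derivative of $\sqrt{w^2+s^2}$ is at least $c/s$ on $[-5s,5s]$. By convexity, its remainder is at least $c\min\{j^2/s,|j|\}$ whenever $|w|\le4s$. Therefore
$$B_s\ge c\min\{\eta^2/s,\eta\}\qquad\text{if }|w|\le4s.\tag{A.5}$$

For large $T$ we have $g\le s_*$, and also $\eta\le s_*^2$. There are three cases.

- If $|w|>4s_*$, then (A.4) gives $I\ge c\eta^2/s_*$.
- If $4g\le|w|\le4s_*$, then $I\ge0$, and (A.5) gives $B_{s_*}\ge c\eta^2/s_*$.
- If $|w|<4g$, then again $B_{s_*}\ge c\eta^2/s_*$, and $I+B_g\ge c\min\{\eta^2/g,\eta\}-14\eta g\ge-Cg^3$.

In every case, the right side of (A.3) is at least $(c/s_*-C)\eta^2-Cg^3$. These constants do not depend on $\eta_0$ or $c_1$. Choosing $\eta_0$ small completes the proof. ∎
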